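\documentclass[a4paper,USenglish]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Escaping Pessimism Traps Blindly:\\ One Subsidy Lottery with an Order-Optimal Number of Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random subsidies can free communities from incorrect information cascades even when the government sees neither membership nor actions. They also push some recipients into wrong choices. We ask how much welfare this blindness must cost, in the two-state, two-action model where Bayesian agents observe the past subsidies and actions in their own community. We give a single lottery that depends only on the date and on the reward for a correct action. We compare it with a planner who does not know the state, but knows the signal distribution, sees every action, and dictates every agent's cutoff. For each signal distribution with finite relative entropies, the lottery's expected number of mistakes by date $T$ is within a community-dependent constant factor of the planner's minimum. It therefore stays bounded whenever the planner can keep it bounded, as with Gaussian signals. The ratio tends to one for binary signals, and for signals unbounded in both directions whenever the minimum diverges. We also prove two limits. For an explicit four-valued signal, no blind scheme has ratio tending to one. If the reward is unknown, every blind scheme makes $\Omega(\sqrt T)$ mistakes in the worst case, even with binary signals.
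\end{abstract}

\section{Introduction}

People who are unsure whether an ambitious goal is worth pursuing look at what others like them have chosen. Morton \cite{morton} describes how this can hold a community in a \emph{pessimism trap}, where modest choices become the evidence for further modest choices. Blum, Diana, Ravichandran, and Tolbert \cite{blum} model such traps as information cascades \cite{banerjee,bhw}. They study a government that serves many communities and does not know which action is right for any of them. It cannot condition its offers on membership or on past actions. For binary signals of known strength, they show that random subsidies bring every community to its correct action with high probability. A subsidy of the right size makes its recipient reveal her signal, and a subsidy of the wrong size leaves public beliefs unchanged.

A subsidy of the wrong size can still harm welfare, because it can pay its recipient to take the wrong action. A blind government cannot see whom it is misleading. A planner who watches a community can aim each intervention, and can tune it to the quality of that community's information. One would expect this planner to do much better. We show that in the long run it does better by at most a constant factor, and in the standard cases by no first-order amount.

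\subsection{Our Contributions}

We measure welfare by the expected number of wrong actions in a community up to date $T$, including those that the subsidies cause. Our benchmark $\OPT(T)$ is the least value attainable by a planner who knows the signal distribution and the horizon, observes all actions, and dictates cutoffs. Like the government, this planner does not know which action is correct.

Our main contribution is one lottery that competes with this benchmark in all communities at once. It does not use the signal distributions, the priors, the number or sizes of the communities, or the horizon. It rests on two ideas. First, the range of the offers widens slowly. A community falls within reach of the offers whenever it needs more evidence, and moves out of reach once it has enough. The community's own belief thus sets the rate of experimentation. Second, larger offers are much rarer than slightly smaller ones. A community therefore tends to meet an offer that tests it before it meets one that overwhelms it.

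In summary, our contributions are:
\begin{enumerate}
\item A blind lottery with $O(1+\OPT(T))$ expected mistakes for every signal distribution with finite relative entropies. It makes $(1+o(1))\OPT(T)$ mistakes for binary signals, and for signals unbounded in both directions when $\OPT(T)\to\infty$ (Theorem~\ref{thm:main}).
\item Budget and sustainability guarantees. The order bound, and the exact constant for binary signals, can be had with spending $O(T^\varepsilon)$ for any $\varepsilon>0$. If the program ends at date $n$, every later agent errs with probability at most $n^{-1+o(1)}$ (Theorem~\ref{thm:sustain}).
\item Two limits on every blind scheme. The constant factor cannot be removed for all signals (Theorem~\ref{thm:gap}), and knowledge of the reward cannot be dropped (Theorem~\ref{thm:stakes}).
\end{enumerate}
The guarantees are asymptotic in $T$ for each fixed community.

Section~\ref{sec:prelims} gives the model. Section~\ref{sec:lottery} presents the lottery and its guarantees, and Section~\ref{sec:limits} the two limits. The appendices contain complete proofs.

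\subsection{Related Work}

The multi-community model and the idea of a blind subsidy lottery come from \cite{blum}. That paper bounds the time needed to reach correct cascades with a prescribed probability. It does not count the mistakes made on the way.

Without intervention, bounded signals allow permanent wrong herds and unbounded signals do not \cite{ss}. Even then learning can be slow \cite{hmt}. Rosenberg and Vieille \cite{rv} call learning \emph{efficient} if the expected total number of mistakes is finite. They show that this requires very heavy signal tails, and it fails for Gaussian signals.

The closest positive results concern symmetric signals whose private beliefs have power-law tails. For these, Arieli et al.\ \cite{arieli} obtain efficient learning when agents mildly underrate each other's information. Brandl, Huang, and Jain \cite{bhj} obtain it for rational agents, using transfers that depend on the public belief and on the tail exponent. Their planner's expected payments can be arbitrarily small, although they prove that the total offered must be infinite whenever learning is inefficient without intervention. Our government pays more, but it observes nothing and needs no assumption on the shape of the tails. Smith, S{\o}rensen, and Tian \cite{sst} study the discounted problem of a planner who sees the history.

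For symmetric binary signals of accuracy $p$, Peres, R\'acz, Sly, and Stuhl \cite{prss} let agent $t$ ignore the history with probability proportional to $1/t$, and find the optimal constant for such schemes. Their schedule is tuned to $p$, and the deviating agents act against their own interest. As $p\to1/2$, it makes about eight times as many mistakes as our lottery. Their $1/t$ rate of experimentation reappears in our analysis, where the lottery produces it without tuning.

Private taste shocks can also sustain learning \cite{gpr}. Wang \cite{wang} studies public payoff shocks and asks whether rich enough shocks could cure slow learning under thin-tailed signals. Our lottery is a time-varying shock that does so. Our lower bound on $\OPT$ adapts the change-of-measure method of Lai and Robbins \cite{lr}.

\section{Preliminaries and Basic Model}\label{sec:prelims}

\subsection{Communities and Subsidies}

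At each date $t=1,2,\dots$ one agent arrives, and her community is drawn independently from a fixed distribution. Communities have independent states and signals, and agents observe only their own community. We therefore fix one community, which supplies the arriving agent with probability $g>0$.

The community's correct action is $\theta\in\{A,B\}$, with prior probabilities $\pi_A,\pi_B>0$. We write $\Prb_\theta$ and $\E_\theta$ for probability and expectation given $\theta$. Given $\theta$, private signals are independent with law $\mu_\theta$. The laws $\mu_A$ and $\mu_B$ are distinct and mutually absolutely continuous, with likelihood ratio $L=d\mu_A/d\mu_B$. The signal is \emph{binary} if $L$ takes two values. It is \emph{unbounded in both directions} if $L$ has essential infimum $0$ and essential supremum $\infty$. It has \emph{finite relative entropies} if $\mathrm{KL}(\mu_A\|\mu_B)$ and $\mathrm{KL}(\mu_B\|\mu_A)$ are finite.

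An agent earns $R>0$ for the correct action and $0$ otherwise. The government offers her $r_t$ for taking $A$ if $r_t\ge0$, and $|r_t|$ for taking $B$ if $r_t<0$. She knows her community's prior and signal laws. She sees her own offer, and the offers and actions of her community's earlier members.

\begin{definition}[Blind Scheme]
A subsidy scheme is \emph{blind} if the sequence $(r_t)$ is independent of all states, signals, and arrivals.
\end{definition}

Let $\ell_t$ be the community's public log-odds of $A$ at the start of date $t$. An offer sets the \emph{threshold}
\[
x_t=\log\frac{R-r_t}{R+r_t},\qquad\text{that is,}\qquad r_t=-R\tanh(x_t/2),
\]
with $x_t=\pm\infty$ if $|r_t|\ge R$. A payoff-maximizing agent takes $A$ if $\ell_t+\log L>x_t$, and $B$ if $\ell_t+\log L<x_t$. Ties are broken by any fixed deterministic rule that uses the signal only through $L$. Let $M_T$ be the number of the community's members who take the wrong action by date $T$.

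\subsection{The Benchmark}

A \emph{cutoff rule} takes $B$ on an event $\{L<y\}$ or $\{L\le y\}$, where $y\in[0,\infty]$, and takes $A$ otherwise. Let $\alpha$ and $\beta$ be the probabilities of this event under $\mu_A$ and $\mu_B$. Then $\alpha\le\beta$. The rule is \emph{informative} if $0<\alpha<\beta<1$, and otherwise $\alpha=\beta\in\{0,1\}$. In state $A$, it errs with probability $\alpha$ and raises the expected public log-odds by
\[
I(\alpha,\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}.
\]

\begin{definition}[Cutoff Policy]
A \emph{cutoff policy} assigns each arriving member a cutoff rule, as a function of past arrivals, past actions, and an independent random seed. It may depend on $\mu_A,\mu_B$, the prior, $g$, and $T$. We write $\OPT(T)$ for the infimum of $\E M_T$ over cutoff policies.
\end{definition}

\subsection{On Our Modeling Choices}

\textbf{Justification:} Each mistake loses $R$, and subsidies are transfers, so $R\,\E M_T$ is the welfare lost relative to knowing $\theta$. A rational agent uses a cutoff rule whatever she is told about past actions and whatever she is offered for each action. The benchmark therefore covers history-dependent subsidies, disclosure policies, and observation networks. It also covers the behavioral departures in \cite{arieli,prss}.

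\textbf{Strengths:} Communities may differ in prior, size, and signal distribution. Our upper bounds hold in each state and for each prior, so they apply to a community that starts deep in a trap.

\textbf{What this model misses:} Agents are risk neutral, share the reward $R$, and see the offers made to their predecessors. The benchmark excludes planners who can question agents directly, or who use actions as a non-monotone code for signals.

\section{A Universal Subsidy Lottery}\label{sec:lottery}

Algorithm~\ref{alg:lottery} has one parameter, $\gamma$, which controls how often it makes an offer. For $t\ge3$ put
\[
\tau_t=\log t+2\log\log t,\qquad n_t=\lceil\log\log t\rceil,\qquad q_t=\frac{t^{-\gamma}}{\log t}.
\]

\begin{algorithm}[ht]
\caption{Blind Subsidy Lottery}\label{alg:lottery}
\begin{algorithmic}[1]
\REQUIRE Reward $R$, parameter $\gamma\in[0,1)$
\STATE Make no offer at dates $1$ and $2$
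\FOR{$t=3,4,\dots$}
\STATE With probability $1-q_t$, make no offer and go to the next date
\STATE Let $m$ be the smallest of $n_t$ independent uniform draws from $[0,\tau_t]$
\STATE Choose $A$ or $B$ by a fair coin, and offer $R\tanh(m/2)$ for that action
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg:lottery} with any $\gamma\in[0,1)$. In every community whose signal has finite relative entropies, the following hold as $T\to\infty$.
\begin{enumerate}
\item $\E M_T=O(1+\OPT(T))$. In particular, if some cutoff policy makes learning efficient, then so does the lottery.
\item If the signal is binary, then $\E M_T=(1+o(1))\OPT(T)$.
\item If the signal is unbounded in both directions and $\OPT(T)\to\infty$, then $\E M_T\le\big(\frac1{1-\gamma}+o(1)\big)\OPT(T)$. For $\gamma=0$ the ratio tends to one.
\end{enumerate}
The implied constants and rates of convergence depend on the community and on $\gamma$.
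\end{thm}

We prove this by bounding both sides in terms of one explicit function. Let
\[
F(y)=\mu_B(L<y),\qquad y_0=\operatorname{ess\,inf}L\in[0,1).
\]
When $y_0>0$, define two prices of information, measured in mistakes per unit of log-odds:
\[
c_A=\inf\frac{\alpha}{I(\alpha,\beta)},\qquad \kappa_A=\lim_{y\downarrow y_0}\frac{\alpha}{I(\alpha,\beta)}.
\]
The infimum ranges over informative cutoff rules, and the limit is taken along the rules $\{L<y\}$. Fact~\ref{fact:prices} shows that $\kappa_A$ exists and is finite. Now set
\[
\Psi_A(T)=\begin{cases}\displaystyle\int_0^1\min\Big\{\log T,\ \log\frac1{F(y)}\Big\}\,dy&\text{if }y_0=0,\\[2ex] c_A\log T&\text{if }y_0>0.\end{cases}
\]
Define $c_B,\kappa_B,\Psi_B$ by exchanging $A$ and $B$, and let $\Psi=\pi_A\Psi_A+\pi_B\Psi_B$.

\begin{thm}\label{thm:upper}
Run Algorithm~\ref{alg:lottery}. For every community and every $\eta>0$ there is a constant $C$ such that, for all $T$,
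\[
\E_AM_T\le C+\begin{cases}\big(\frac1{1-\gamma}+\eta\big)\Psi_A(T)&\text{if }y_0=0,\\[1ex](\kappa_A+\eta)\log T&\text{if }y_0>0.\end{cases}
\]
The symmetric bound holds in state $B$.
\end{thm}

\textbf{Proof Sketch} Work in state $A$ and follow $z_t=e^{\tau_t-\ell_t}$, which is large when the community is well within reach of the offers. An action changes $z_t$ by a factor of mean one, so it lowers the expectation of any concave function $G(z_t)$. The growth of $\tau_t$ raises $z_t$ by a factor of about $1+1/t$. We choose $G$ so that the decrease caused by actions pays for the mistakes. Offers that overshoot the community's belief are paid for by the much more frequent offers that do not. The growth of $\tau_t$ is also absorbed, unless the community is almost out of reach. The cost in that remaining case sums to the stated bound. See Appendix~\ref{app:upper}. $\hfill\square$

\begin{thm}\label{thm:lower}
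If the signal has finite relative entropies, then for every $\eta>0$ there is a constant $C$ such that $\OPT(T)\ge(1-\eta)\Psi(T)-C$ for all $T$.
\end{thm}

\textbf{Proof Sketch} If few agents err, a majority vote over the first $t$ dates identifies the state with error close to $1/t$. So by every date $t\le T$, the actions must have produced nearly $\log t$ units of information. We bound the price of that information at each date and sum by parts. See Appendix~\ref{app:lower}, which also deduces Theorem~\ref{thm:main}. $\hfill\square$

\begin{rmk}
For symmetric binary signals of accuracy $p$, both the lottery and the best planner make
\[
(1+o(1))\,\frac{1-p}{(2p-1)\log\frac p{1-p}}\,\log T
\]
mistakes in expectation. The leading term does not depend on the community's prior or size. For Gaussian signals, $\log(1/F(y))=O(1+\log^2y)$ is integrable, so the lottery makes learning efficient. The same holds for power-law tails of any exponent. Intermediate rates occur as well. If $F(y)=\exp(-y^{-b})$ near zero, with $b>1$, then $\Psi_A(T)\sim\frac b{b-1}(\log T)^{1-1/b}$.
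\end{rmk}

\subsection{Budget and Sustainability}

\begin{thm}\label{thm:sustain}
Algorithm~\ref{alg:lottery} spends $O(RT^{1-\gamma}/\log T)$ in expectation by date $T$, over all communities together. Suppose it makes no offers from date $n$ on. Then, for every community and every $\sigma<1$, each member arriving from date $n$ on errs with probability $O(n^{-\sigma})$, uniformly in her arrival date.
\end{thm}

\textbf{Proof Sketch} Offers are smaller than $R$ and are made with probability $q_t$. For the second claim, we show that $\ell_n$ has the wrong sign with probability $O(n^{-\sigma})$. An unsubsidized agent does at least as well as by following that sign. See Appendix~\ref{app:wrong}. $\hfill\square$

\section{Limits of Blind Intervention}\label{sec:limits}

For bounded signals with more than two values, Theorem~\ref{thm:main} leaves a constant factor. Some such factor is necessary, even for a blind scheme designed for one known community.

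\begin{thm}\label{thm:gap}
Let $\mu_A=(0.40,\,0.05,\,0.09,\,0.46)$ and $\mu_B=(0.85,\,0.05,\,0.05,\,0.05)$, and fix the prior and $g$. There is $\varepsilon>0$ such that, for all large $T$, every blind scheme has $\E M_T\ge(1+\varepsilon)\OPT(T)$. The scheme may depend on the community and on $T$.
\end{thm}

\textbf{Proof Sketch} In state $A$, one cutoff rule buys information more cheaply than the others, and only a narrow range of thresholds induces it. Using this rule creates two possible beliefs that are too close for one to be tested without disturbing the other, and too far apart to share that range. A blind government cannot tell which belief was realized. So it induces a more expensive rule a constant fraction of the time. See Appendix~\ref{app:gap}. $\hfill\square$

The only feature of the environment that Algorithm~\ref{alg:lottery} uses is $R$. Without it, logarithmically many mistakes are out of reach.

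\begin{thm}\label{thm:stakes}
Take symmetric binary signals of accuracy $p\in(1/2,1)$, a uniform prior, and $g=1$. There is $c>0$, depending only on $p$, such that for every blind scheme and every $T$, some reward $R\in[1,3]$ gives $\E M_T\ge c\sqrt T$.
\end{thm}

\textbf{Proof Sketch} Moving a confident community requires an offer very close to its reward. Covering all rewards in $[2,3]$ takes many offers above $1$, and each of these dictates the action of an agent whose reward is $1$. See Appendix~\ref{app:stakes}. $\hfill\square$

\section{Discussion and Implications}

In this model, a government that must treat communities alike gives up at most a constant factor in long-run mistakes. It does not need to monitor choices or estimate how well informed people are. It does need to know what is at stake for them.

We have not determined the best constant for a blind scheme under general bounded signals. Theorem~\ref{thm:gap} shows only that it can exceed the planner's. When learning is efficient, we prove that the lottery's total is finite, but not that it is close to the planner's total. Finally, our additive constants are not uniform, and they can be large for weak signals or small communities.

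\begin{thebibliography}{99}
\bibitem{arieli} I. Arieli, Y. Babichenko, S. M\"uller, F. Pourbabaee, and O. Tamuz. The hazards and benefits of condescension in social learning. \emph{Theoretical Economics}, 2025. arXiv:2301.11237.
\bibitem{banerjee} A. Banerjee. A simple model of herd behavior. \emph{Quarterly Journal of Economics} 107, 1992.
\bibitem{bhw} S. Bikhchandani, D. Hirshleifer, and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy} 100, 1992.
\bibitem{blum} A. Blum, E. Diana, K. Ravichandran, and A. Tolbert. Pessimism traps and algorithmic interventions. \emph{FORC}, 2025. arXiv:2406.04462.
\bibitem{bhj} F. Brandl, W. Huang, and A. Jain. On the inefficiency of social learning. arXiv:2602.08812, 2026.
\bibitem{gpr} J. Goeree, T. Palfrey, and B. Rogers. Social learning with private and common values. \emph{Economic Theory} 28, 2006.
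\bibitem{hmt} W. Hann-Caruthers, V. Martynov, and O. Tamuz. The speed of sequential asymptotic learning. \emph{Journal of Economic Theory} 173, 2018.
\bibitem{lr} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6, 1985.
\bibitem{morton} J. Morton. Resisting pessimism traps: The limits of believing in oneself. \emph{Philosophy and Phenomenological Research} 104, 2022.
\bibitem{prss} Y. Peres, M. R\'acz, A. Sly, and I. Stuhl. How fragile are information cascades? \emph{Annals of Applied Probability} 30, 2020.
\bibitem{rv} D. Rosenberg and N. Vieille. On the efficiency of social learning. \emph{Econometrica} 87, 2019.
\bibitem{ss} L. Smith and P. S{\o}rensen. Pathological outcomes of observational learning. \emph{Econometrica} 68, 2000.
\bibitem{sst} L. Smith, P. S{\o}rensen, and J. Tian. Informational herding, optimal experimentation, and contrarianism. \emph{Review of Economic Studies} 88, 2021.
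\bibitem{wald} A. Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics} 16, 1945.
\bibitem{wang} X. Wang. Fragility of confounded learning. arXiv:2106.07712, 2021.
\end{thebibliography}

\appendix

\section{Preliminary Facts}\label{app:facts}

The model and the lottery are symmetric in $A$ and $B$, so we work in state $A$. Constants may depend on the community, on $\gamma$, and on any parameter already fixed.

An agent with public log-odds $\ell$ and threshold $x$ uses a cutoff rule with $y=e^u$, where $u=x-\ell$ is the \emph{offset}. Every estimate below holds for either resolution of ties. Her action multiplies $e^{-\ell}$ by
\[
\xi=\begin{cases}\beta/\alpha&\text{with probability }\alpha,\\(1-\beta)/(1-\alpha)&\text{with probability }1-\alpha.\end{cases}
\]
Thus $\E_A\xi=1$ and $\E_A[-\log\xi]=I(\alpha,\beta)$. In particular,
\begin{equation}\label{eq:mart}
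\E_Ae^{-\ell_t}=e^{-\ell_1},\qquad \Prb_A(\ell_t\le-v)\le e^{-\ell_1-v}.
\end{equation}
Since $L\le e^u$ whenever she takes $B$, we also have
\begin{equation}\label{eq:ratio}
\alpha\le e^u\beta.
\end{equation}
For $s\in(0,1)$ put
\[
J_s=1-\E_A\xi^s=1-\alpha^{1-s}\beta^s-(1-\alpha)^{1-s}(1-\beta)^s\ge0.
\]

\begin{fact}\label{fact:J}
If $\log y_0<u_1<u_0<0$, then $J_s$ is bounded away from zero over offsets in $[u_1,u_0]$.
\end{fact}
\begin{proof}
For these offsets $\beta-\alpha\ge(1-e^{u_0})F(e^{u_1})>0$. As a function of $(\alpha,\beta)\in[0,1]^2$, $J_s$ is continuous, and it is positive off the diagonal by the weighted AM--GM inequality.
\end{proof}

\begin{fact}\label{fact:lottery}
Under Algorithm~\ref{alg:lottery}, $|x_t|\le\tau_t$. Apart from an atom at zero, $x_t$ has density
\[
f_t(x)=\frac{q_tn_t(\tau_t-|x|)^{n_t-1}}{2\tau_t^{n_t}}\quad\text{for }|x|<\tau_t,
\]
and $f_t=0$ elsewhere. Moreover:
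\begin{enumerate}
\item $\sum_te^{-\tau_t}<\infty$, and $d_t:=\tau_t-\tau_{t-1}=(1+o(1))/t$.
\item For each fixed $\varepsilon>0$, $f_t(x)\ge t^{-\gamma-o(1)}$ uniformly over $|x|\le\tau_t-\varepsilon$.
\item $f_t$ is nonincreasing on $[0,\infty)$, and $\Prb(x_t>x)=f_t(x)(\tau_t-x)/n_t$ for $0\le x<\tau_t$.
\end{enumerate}
\end{fact}
\begin{proof}
For $0\le x<\tau_t$ we have $\Prb(x_t>x)=\frac{q_t}2(1-x/\tau_t)^{n_t}$, which gives the density and the third claim. The second follows from $n_t\log\tau_t=o(\log t)$. The first is immediate from the definition of $\tau_t$.
\end{proof}

\begin{fact}\label{fact:quantile}
Suppose $y_0=0$. For $v\in(0,1]$ let $\lambda(v)$ be the length of the interval $\{y\in(0,1):F(y)<v\}$. Then $\lambda$ is nondecreasing, $\lambda\le1$, $\lambda(0+)=0$, and $F(\lambda(v))\le v$. For $a>0$,
\[
\int_1^T\lambda(t^{-a})\,\frac{dt}t=\frac{\Psi_A(T^a)}a.
\]
\end{fact}
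\begin{proof}
The first claims hold because $F$ is nondecreasing, left-continuous, and positive on $(0,1)$. The integral equals $a^{-1}\int_{T^{-a}}^1\lambda(v)\,dv/v$. By Fubini's theorem this is $a^{-1}\int_0^1\log\big(1/\max\{F(y),T^{-a}\}\big)\,dy$.
\end{proof}

\begin{fact}\label{fact:prices}
Suppose $y_0>0$. Then $\kappa_A$ exists and is finite. For each $\eta>0$ there is $u_0\in(\log y_0,0)$ such that $\alpha\le(\kappa_A+\eta)I(\alpha,\beta)$ at every offset $u\le u_0$. For binary signals, $\kappa_A=c_A$. If $D:=\mathrm{KL}(\mu_A\|\mu_B)<\infty$, then $c_A>0$.
\end{fact}
\begin{proof}
Consider informative rules of either form whose cutoffs tend to $y_0$. If $L$ has an atom at $y_0$, then $(\alpha,\beta)$ tends to the pair of masses of that atom, which is itself an informative rule. Otherwise $\beta\to0$ and $\alpha/\beta\to y_0$, so $I/\alpha\to1/y_0-1+\log y_0>0$. This proves the first two claims, since rules with $\alpha=0$ satisfy the inequality trivially. A binary signal has only one informative rule.

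For the last claim, note that $\alpha\ge y_0\beta$ and
\begin{equation}\label{eq:Ibound}
I(\alpha,\beta)\le\min\{D,\ -\log(1-\beta)\}.
\end{equation}
The first bound is data processing, and the second uses $\alpha\le\beta$. Hence $\alpha/I\ge y_0/2$ if $\beta\le1/2$, and $\alpha/I\ge y_0/(2D)$ otherwise.
\end{proof}

\section{Proofs for the Lottery}\label{app:upper}

\subsection{Wrong Beliefs Are Rare}\label{app:wrong}

\begin{lemma}\label{lem:wrong}
For every $K\in\mathbb R$, $\sum_t\Prb_A(\ell_t\le K)<\infty$. Also $\Prb_A(\ell_t\le K)=O(t^{-s})$ for every $s<1$.
\end{lemma}
\begin{proof}
We may assume $s>\gamma$. Fix $\gamma'\in(\gamma,s)$ and let $h(\ell)=\log(1+e^{-s\ell})$. If an action moves $\ell$ to $\ell'$, Jensen's inequality gives
\[
\E_Ah(\ell')\le\log\big(1+e^{-s\ell}(1-J_s)\big)\le h(\ell)-J_s\big(1-e^{-h(\ell)}\big)\le h(\ell)-J_s\frac{h(\ell)}{1+h(\ell)}.
\]
Fix $[u_1,u_0]$ as in Fact~\ref{fact:J}, and let $b=|u_1|+1$. Suppose $|\ell_t|\le\tau_t-b$. By Fact~\ref{fact:lottery}, a member arrives and has offset in $[u_1,u_0]$ with probability at least $t^{-\gamma-o(1)}$. Also $h(\ell_t)\le1+\tau_t$. So for large $t$, the conditional expectation of $h$ falls by at least the fraction $t^{-\gamma'}$. For other values of $\ell_t$ it does not rise. Writing
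\[
H_t=\E_Ah(\ell_t),\qquad W_t=\E_A\big[h(\ell_t);\,|\ell_t|>\tau_t-b\big],
\]
we obtain, for large $t$,
\begin{equation}\label{eq:rec}
H_{t+1}\le H_t-t^{-\gamma'}(H_t-W_t).
\end{equation}

For $\ell>\tau_t-b$ we have $h(\ell)=O(t^{-s})$. For $\ell<b-\tau_t<0$, we use that $(1+v)e^{-v}$ decreases on $v\ge0$ to get
\[
h(\ell)\le1+|\ell|\le e^{-\ell}(1+\tau_t)e^{b-\tau_t}.
\]
With \eqref{eq:mart}, these give $W_t\le Ct^{-s}$. If $H_t\le C't^{-s}$ with $C'\ge2C$, then \eqref{eq:rec} gives
\[
H_{t+1}\le C't^{-s}(1-t^{-\gamma'}/2)\le C'(t+1)^{-s}
\]
for large $t$. By induction $H_t=O(t^{-s})$. The second claim follows from $\Prb_A(\ell_t\le K)\le H_t/h(K)$.

Next, multiply \eqref{eq:rec} by $t^{\gamma'}$ and sum by parts:
\[
\sum_t(H_t-W_t)\le O(1)+\sum_tH_t\big(t^{\gamma'}-(t-1)^{\gamma'}\big)=O(1)+\sum_tO(t^{\gamma'-1-s})<\infty.
\]
For large $t$, $H_t-W_t\ge h(K)\,\Prb_A(b-\tau_t\le\ell_t\le K)$. Finally, $\sum_t\Prb_A(\ell_t<b-\tau_t)<\infty$ by \eqref{eq:mart} and Fact~\ref{fact:lottery}.
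\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sustain}]
Expected spending is at most $R\sum_{3\le t\le T}q_t=O(RT^{1-\gamma}/\log T)$. An agent arriving from date $n$ on knows $\ell_n$ and maximizes her probability of being right. Her error probability is therefore at most $\pi_A\Prb_A(\ell_n\le0)+\pi_B\Prb_B(\ell_n\ge0)$. This is $O(n^{-\sigma})$ by Lemma~\ref{lem:wrong} and its symmetric version.
\end{proof}

\subsection{Overshooting Offers Are Rare}

Fix a date $t$ and public log-odds $\ell$, and write $z=e^{\tau_t-\ell}$ and $J=J_{1/4}$. A bar denotes the average over the threshold $x_t$ with $\ell$ fixed, as in $\bar\alpha$, $\bar\beta$, and $\bar J$.

\begin{lemma}\label{lem:steep}
Fix $u_0\in(\log y_0,0)$ and $\varepsilon>0$. There are $K$ and $t_0$ such that, for all $t\ge t_0$ and $\ell\ge K$:
\begin{enumerate}
\item $\Prb(x_t-\ell>u_0)\le\varepsilon z^{1/4}\bar J$;
\item if $z\ge e^{u_0+1}$, then $d_t\le\varepsilon g\bar J$.
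\end{enumerate}
\end{lemma}
\begin{proof}
Choose $u_1\in(\log y_0,u_0)$, and put $K=-u_1$ and $x=\ell+u_0$. The interval $[\ell+u_1,x]$ lies in $[0,\infty)$, where $f_t$ is nonincreasing. By Fact~\ref{fact:J}, $\bar J\ge\delta f_t(x)$ for a constant $\delta>0$.

The first claim is trivial if $x\ge\tau_t$. Otherwise let $v=\tau_t-x>0$, so that $z=e^{v+u_0}$. By Fact~\ref{fact:lottery} and $v\le4e^{v/4}$,
\[
\Prb(x_t>x)=\frac{f_t(x)\,v}{n_t}\le\frac{4e^{-u_0/4}}{\delta n_t}\,z^{1/4}\bar J.
\]
The claim follows because $n_t\to\infty$. For the second claim, $z\ge e^{u_0+1}$ means $x\le\tau_t-1$. Hence $\bar J\ge t^{-\gamma-o(1)}$, whereas $d_t=O(1/t)$.
\end{proof}

\subsection{The Potential Argument}

Let $G:(0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $G(z)\le Cz^{1/4}$. Define
\[
\Gamma=G(z)-\E_AG(z\xi),\qquad\Delta_t=G(z)-G(ze^{-d_t}),\qquad \mathrm{cost}_t(\ell)=g(\bar\alpha-\bar\Gamma)+\Delta_t.
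\]
Here $\Gamma$ depends on the offset, and $\Gamma\ge0$ by Jensen's inequality. Concavity and nonnegativity give $G(ze^{-d_t})\ge e^{-d_t}G(z)$, so
\begin{equation}\label{eq:time}
\Delta_t\le d_tG(z).
\end{equation}

\begin{lemma}\label{lem:potential}
Suppose there are $K$, $t_0\ge4$, and numbers $b_t\ge0$ such that $\mathrm{cost}_t(\ell)\le b_t$ for all $t\ge t_0$ and $\ell\ge K$. Then $\E_AM_T\le O(1)+\sum_{t=t_0}^Tb_t$.
\end{lemma}
\begin{proof}
Let $U_t=\E_AG(e^{\tau_t-\ell_{t+1}})$, which is nonnegative and is finite by \eqref{eq:mart}. The threshold and the arrival at date $t$ are independent of each other and of $\ell_t$. So $U_t-U_{t-1}=\E_A[\Delta_t-g\bar\Gamma]$, evaluated at $\ell=\ell_t$. The probability of a mistake at date $t$ is therefore
\[
g\,\E_A\bar\alpha=\E_A\mathrm{cost}_t(\ell_t)-(U_t-U_{t-1}).
\]
Summing gives $\E_AM_T\le t_0+U_{t_0-1}+\sum_{t=t_0}^T\E_A\mathrm{cost}_t(\ell_t)$.

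It remains to bound the contribution of $\ell_t<K$. There $\mathrm{cost}_t\le1+Cd_tz^{1/4}$ by \eqref{eq:time}. The first term has a finite total by Lemma~\ref{lem:wrong}. For the second, H\"older's inequality, \eqref{eq:mart}, and Lemma~\ref{lem:wrong} with $s=1/2$ give
\[
d_t\,\E_A\big[z^{1/4};\ell_t<K\big]\le d_t\,e^{(\tau_t-\ell_1)/4}\,\Prb_A(\ell_t<K)^{3/4}\le t^{-9/8+o(1)},
\]
which is summable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} When $y_0=0$}

Fix $\eta\in(0,1-\gamma)$ and let $a=1-\gamma-\eta$. Take
\[
G(z)=\min\{(1+2\eta)z,\ \eta z^{1/4}\}.
\]
The two branches meet at a point $z_*<1$. We bound the cost on each side of $z_*$.

\textbf{Case $z>z_*$.} Here $G(z)=\eta z^{1/4}$, and $G(z\xi)\le\eta(z\xi)^{1/4}$. Hence $\Gamma\ge\eta z^{1/4}J$. If $\alpha>0$, put $\rho=\beta/\alpha$. The inequality $(1-\alpha)^{3/4}(1-\beta)^{1/4}\le1-3\alpha/4-\beta/4$ gives
\[
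J\ge\alpha\,(\rho/4-\rho^{1/4}).
\]
Choose $u_0\le\log z_*-1$ so negative that $\eta z_*^{1/4}(\rho/4-\rho^{1/4})\ge2$ for all $\rho\ge e^{-u_0}$. By \eqref{eq:ratio}, every offset $u\le u_0$ then has $\alpha\le\frac\eta2z^{1/4}J$. At larger offsets we use $\alpha\le1$. Apply Lemma~\ref{lem:steep} with $\varepsilon=\eta/4$, noting that $z\ge e^{u_0+1}$. For large $t$ and $\ell\ge K$,
\[
\bar\alpha\le\tfrac{3\eta}4z^{1/4}\bar J,\qquad\Delta_t\le\eta z^{1/4}d_t\le\tfrac\eta4\,gz^{1/4}\bar J.
\]
Thus $\mathrm{cost}_t(\ell)\le0$.

\textbf{Case $z\le z_*$.} Consider any threshold $x\le\tau_t$ with $\alpha>0$. By \eqref{eq:ratio}, action $B$ moves $z$ to
\[
z^+=z\beta/\alpha\ge ze^{-u}=e^{\tau_t-x}\ge1.
\]
So $G(z^+)\le\eta z^+$. After action $A$, bound $G$ by its linear branch. Since $G(z)=(1+2\eta)z$ and $\E_A\xi=1$, we get
\[
\Gamma\ge(1+\eta)\alpha z^+\ge\alpha+\eta z\beta.
\]
The bound $\Gamma\ge\alpha+\eta z\beta$ also holds when $\alpha=0$. With \eqref{eq:time},
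\[
\mathrm{cost}_t(\ell)\le z\big((1+2\eta)d_t-g\eta\bar\beta\big).
\]
A threshold in $[\tau_t-\eta,\tau_t-\eta/2]$ has $\beta\ge F(ze^{-\eta})$. Fact~\ref{fact:lottery} therefore gives $\bar\beta\ge t^{-\gamma-o(1)}F(ze^{-\eta})$.

If $F(ze^{-\eta})\ge t^{-a}$, then $\bar\beta\ge t^{-1+\eta-o(1)}$, and the cost is negative for large $t$. Otherwise $ze^{-\eta}\le\lambda(t^{-a})$, because $ze^{-\eta}<1$. In both cases, for large $t$,
\[
\mathrm{cost}_t(\ell)\le b_t:=(1+2\eta)(1+\eta)e^\eta\,\frac{\lambda(t^{-a})}t.
\]

The function $\lambda(t^{-a})/t$ is nonincreasing. By Lemma~\ref{lem:potential} and Fact~\ref{fact:quantile},
\[
\E_AM_T\le O(1)+\frac{(1+2\eta)(1+\eta)e^\eta}{1-\gamma-\eta}\,\Psi_A(T^a).
\]
Now $\Psi_A(T^a)\le\Psi_A(T)$, and the coefficient tends to $1/(1-\gamma)$ as $\eta\to0$. $\hfill\square$

\subsection{Proof of Theorem~\ref{thm:upper} When $y_0>0$}

Fix $\eta\in(0,1)$ and take $u_0$ from Fact~\ref{fact:prices}. Put $\beta_0=\mu_B(L\le e^{u_0})<1$ and $z_1=y_0(1-\beta_0)$. Take
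\[
G(z)=(\kappa_A+\eta)G_1(z)+\eta z^{1/4},\qquad G_1(z)=\begin{cases}z/z_1&\text{if }z\le z_1,\\1+\log(z/z_1)&\text{if }z>z_1.\end{cases}
\]
Suppose a threshold $x\le\tau_t$ has offset $u\le u_0$ and $\alpha>0$. Then $e^u\ge y_0$, so $z=e^{\tau_t-x+u}\ge y_0$. Also $\xi\ge1-\beta_0$. So $z$ and both values of $z\xi$ lie in the logarithmic range of $G_1$, and
\[
G_1(z)-\E_AG_1(z\xi)=I(\alpha,\beta)\ge\frac\alpha{\kappa_A+\eta}.
\]
At all other offsets the left side is nonnegative, by concavity. Hence
\[
\Gamma\ge\alpha\mathbf 1\{u\le u_0\}+\eta z^{1/4}J.
\]
Apply Lemma~\ref{lem:steep} with $\varepsilon=\eta/2$. For large $t$ and $\ell\ge K$,
\[
\bar\alpha-\bar\Gamma\le\Prb(x_t-\ell>u_0)-\eta z^{1/4}\bar J\le-\tfrac\eta2z^{1/4}\bar J.
\]
The function $v\mapsto G_1(e^v)$ is $1$-Lipschitz, so $\Delta_t\le(\kappa_A+\eta)d_t+\eta z^{1/4}d_t$. If $z\ge e^{u_0+1}$, Lemma~\ref{lem:steep} bounds the last term by $\frac\eta2gz^{1/4}\bar J$. Otherwise that term is at most $2\eta d_t$.

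In both cases $\mathrm{cost}_t(\ell)\le(\kappa_A+3\eta)d_t$. Lemma~\ref{lem:potential} gives $\E_AM_T\le O(1)+(\kappa_A+3\eta)\tau_T$. Since $\tau_T=(1+o(1))\log T$ and $\eta$ is arbitrary, the theorem follows. $\hfill\square$

\section{Proofs for the Benchmark}\label{app:lower}

Fix $T$ and a cutoff policy. Let $(\alpha_t,\beta_t)$ describe the rule used at date $t$, with $\alpha_t=\beta_t=0$ if no member arrives. The \emph{record} through date $t$ consists of the seed, the arrivals, and the actions. Let $D_t$ be the relative entropy of its law under $A$ with respect to its law under $B$. Then
\[
\E_AM_T=\sum_{t\le T}\E_A\alpha_t,\qquad D_t-D_{t-1}=\E_AI(\alpha_t,\beta_t)\le D,
\]
where the second identity is the chain rule. Constants in this appendix do not depend on $T$ or on the policy.

\begin{lemma}\label{lem:info}
Let $m=\E_AM_T+\E_BM_T$ and $\Lambda=2+\log(4(m+1)/g)$. Then $D_t\ge\log t-\Lambda$ for all $t\le T$.
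\end{lemma}
\begin{proof}
Let $S$ be the event that a strict majority of the community's actions through date $t$ are $A$. By Chebyshev's inequality, fewer than $gt/2$ members arrive with probability at most $4/(gt)$. If at least $gt/2$ arrive, then $S^c$ in state $A$, or $S$ in state $B$, requires at least $gt/4$ mistakes. By Markov's inequality, $\Prb_A(S^c)$ and $\Prb_B(S)$ are at most $\varepsilon=4(m+1)/(gt)$.

The claim is that $D_t\ge\log(1/\varepsilon)-2$, which is trivial if $\varepsilon\ge1$. Otherwise data processing gives
\[
D_t\ge\Prb_A(S)\log\frac1{\Prb_B(S)}-\log2\ge(1-\varepsilon)\log\frac1\varepsilon-\log2\ge\log\frac1\varepsilon-2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual}
For each $\eta\in(0,1)$ there is $\bar y>0$ such that every cutoff rule and every $y\in[0,\bar y]$ satisfy
\[
(1-\eta)\,y\,I(\alpha,\beta)\le\alpha+yF(y).
\]
\end{lemma}
\begin{proof}
Since $\alpha$ is the integral of $L\,d\mu_B$ over an event of $\mu_B$-probability $\beta$, we have $\alpha\ge y(\beta-F(y))$ for every $y\ge0$. If $\beta\le\eta$, then \eqref{eq:Ibound} gives $(1-\eta)I\le\beta$, and the claim follows. For $\beta>\eta$, fix $y'>0$ with $F(y')\le\eta/2$. Then $\alpha\ge y'\eta/2$ and $I\le D$, so $\bar y=y'\eta/(2D)$ suffices.
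\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $y_0>0$, then $\alpha_t\ge c_AI(\alpha_t,\beta_t)$, so
\begin{equation}\label{eq:bdd}
\E_AM_T\ge c_AD_T\ge c_A(\log T-\Lambda).
\end{equation}

Suppose $y_0=0$. Fix $\eta\in(0,1/2)$ and put $w_t=\lambda(t^{-1-\eta})$. By Fact~\ref{fact:quantile}, $w_t$ is nonincreasing and tends to zero, and $w_tF(w_t)\le t^{-1-\eta}$. Choose $t_0\ge2$ with $w_{t_0}\le\bar y$. We may assume $T\ge t_0$, since smaller $T$ are absorbed in the constant. Lemma~\ref{lem:dual} gives
\[
\E_AM_T\ge(1-\eta)\sum_{t=t_0}^Tw_t(D_t-D_{t-1})-O(1).
\]
Let $e_t=D_t-\log t$, so that $e_t\ge-\Lambda$ for $t\le T$. Summation by parts gives
\[
\sum_{t=t_0}^Tw_t(e_t-e_{t-1})=\sum_{t=t_0}^{T-1}(w_t-w_{t+1})e_t+w_Te_T-w_{t_0}e_{t_0-1}\ge-\Lambda-t_0D.
\]
By Fact~\ref{fact:quantile},
\[
\sum_{t=t_0}^Tw_t\log\frac t{t-1}\ge\sum_{t=t_0}^T\frac{w_t}t\ge\int_{t_0}^T\lambda(t^{-1-\eta})\frac{dt}t\ge\frac{\Psi_A(T)}{1+\eta}-\log t_0.
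\]
Adding the last two displays yields $\E_AM_T\ge(1-2\eta)\Psi_A(T)-\Lambda-O(1)$.

The same arguments apply in state $B$. Since $m\le\E M_T/\min\{\pi_A,\pi_B\}$, averaging over the states gives
\[
\E M_T\ge(1-2\eta)\Psi(T)-C\log(2+\E M_T).
\]
The last term is at most $\eta\,\E M_T+C'$ in absolute value. Rearranging and letting $\eta$ be small proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bayesian agents facing a blind scheme follow a cutoff policy whose seed is $(r_t)$. So $\E M_T\ge\OPT(T)$. By Fact~\ref{fact:prices}, $0<c_A\le\kappa_A<\infty$ whenever $y_0>0$, and likewise in state $B$. Theorem~\ref{thm:upper} thus gives $\E M_T=O(1+\Psi(T))$, and Theorem~\ref{thm:lower} gives the first claim. For binary signals, $\kappa_\theta=c_\theta$ and $\Psi(T)\to\infty$, so the two theorems give the second claim. For signals unbounded in both directions, they give, for every $\eta\in(0,1)$,
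\[
\E M_T\le\Big(\frac1{1-\gamma}+\eta\Big)\frac{\OPT(T)}{1-\eta}+O(1).
\]
This is the third claim.
\end{proof}

\section{Proofs for the Limits of Blind Intervention}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We first check that a planner attains $\Psi$, using a version of Wald's sequential test \cite{wald}.

\begin{lemma}\label{lem:planner}
If $L$ is bounded away from $0$ and $\infty$, then $\OPT(T)=(1+o(1))\Psi(T)$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, fix informative rules $Q_A$ and $Q_B$ whose prices are within $\eta$ of $c_A$ and $c_B$ respectively. Put $\tau_1=\tau_2=\tau_3$. Use $Q_A$ when $0<\ell_t<\tau_t$, and $Q_B$ when $-\tau_t<\ell_t\le0$. Otherwise prescribe the action that $\ell_t$ favors.

In state $A$, the prescribed action is wrong only if $\ell_t\le-\tau_t$. By \eqref{eq:mart}, this happens $O(1)$ times in expectation. The process $e^{-\ell_t/2}$ is a nonnegative supermartingale, and each use of $Q_B$ lowers its conditional expectation by at least $J_{1/2}(Q_B)>0$. So $Q_B$ is used $O(1)$ times in expectation. Uses of $Q_A$ cause at most $(c_A+\eta)D_T$ expected mistakes. Finally, $D_T=\E_A\ell_{T+1}-\ell_1\le\tau_T+O(1)$, because $\ell_t$ moves only when it is below $\tau_t$, and then by a bounded amount. State $B$ is symmetric, and $\eta$ is arbitrary.
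\end{proof}

In the example, $L$ takes the values $8/17,\ 1,\ 9/5,\ 46/5$. Let rule $j$ take $B$ on the lowest $j$ signals. The informative rules are as follows.
\[
\begin{array}{c|ccc}
j&1&2&3\\\hline
(\alpha,\beta)&(0.40,\,0.85)&(0.45,\,0.90)&(0.54,\,0.95)\\
I/\alpha&1.325\ldots&1.390\ldots&1.325\ldots
\end{array}
\]
So rule $2$ alone attains $c_A$. Call rule $0$ \emph{idle}, rule $2$ \emph{best}, and rules $1$, $3$, $4$ \emph{wasteful}. There is $w>0$ such that $\alpha-c_AI\ge w$ for each wasteful rule.

An offset below $\log(8/17)$ is idle, and an offset above it is not. An offset strictly between $\log(8/17)$ and $0$ is wasteful. The best rule requires an offset in $[0,\log(9/5)]$. In state $A$, the best rule raises $\ell$ by $\log(11/2)$ with probability $0.55$, and lowers it by $\log2$ with probability $0.45$.

Condition on all offers and arrivals through date $T$. Because the scheme is blind, the community now faces a fixed finite sequence of thresholds, and the law of its signals is unchanged. Call each arrival a \emph{step}.

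\begin{lemma}\label{lem:waste}
In state $A$, condition on any history at which the best rule is about to be used. With probability at least $1/5$, either no later step is non-idle, or one of the next two non-idle steps is wasteful.
\end{lemma}
\begin{proof}
Let $v$ be the log-odds after action $A$. After action $B$ they are $v-\log11$. A threshold that is idle at one belief is idle at every higher belief.

Consider the first later threshold that is not idle at $v-\log11$. If there is none, action $A$ gives the event, with probability $0.55$. If it is wasteful at $v-\log11$, action $B$ gives the event, with probability $0.45$. Otherwise it is best at $v-\log11$. It is then idle at $v$, because $9/55<8/17$. After this step, the belief is $v$ with probability $0.55$, and $v-\log2$ with probability $0.45\cdot0.55>1/5$.

Now consider the first subsequent threshold that is not idle at $v-\log2$. If there is none, the branch at $v$ gives the event. If it is wasteful at $v-\log2$, the branch at $v-\log2$ gives the event. Otherwise it is best at $v-\log2$. Its offset at $v$ then lies in $[\log(1/2),\log(9/10)]$, strictly between $\log(8/17)$ and $0$. So it is wasteful at $v$, and the branch at $v$ gives the event.
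\end{proof}

Let $N_b$ and $N_w$ be the expected numbers of best and wasteful steps through date $T$, in state $A$. Each wasteful step is among the next two non-idle steps of at most two best steps. At most one best step is the last non-idle step. Lemma~\ref{lem:waste} therefore gives $N_b/5\le2N_w+1$, and so
\[
D_T\le D(N_b+N_w)\le D(11N_w+5).
\]
Consequently, with $\varepsilon'=w/(11D)$,
\[
\E_AM_T=c_AD_T+\sum_{t\le T}\E_A\big[\alpha_t-c_AI(\alpha_t,\beta_t)\big]\ge c_AD_T+wN_w\ge(c_A+\varepsilon')D_T-O(1).
\]
Combine this with Lemma~\ref{lem:info}, and with the version of \eqref{eq:bdd} for state $B$. We get
\[
\E M_T\ge\Psi(T)+\pi_A\varepsilon'\log T-C\log(2+\E M_T),
\]
with $C$ independent of the scheme. Either $\E M_T\ge2\Psi(T)$, or the last term is $O(\log\log T)$. Since $\Psi(T)$ is a positive constant times $\log T$, Lemma~\ref{lem:planner} completes the proof. $\hfill\square$

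\subsection{Proof of Theorem~\ref{thm:stakes}}\label{app:stakes}

Let $N$ be the expected number of dates $t\le T$ with $|r_t|>1$. If $R=1$, each such offer makes its recipient take the subsidized action. That action is independent of $\theta$, so $\E M_T\ge N/2$. This proves the theorem when $N\ge\sqrt T$.

Suppose $N<\sqrt T$, and put $Q=12(N+1)$. For $R\in[2,3]$, call an offer \emph{close} to $R$ if $R(1-2/Q)\le|r_t|<R$. A close offer satisfies $|r_t|>1$ and $0<R-|r_t|\le6/Q$. For $R$ uniform on $[2,3]$, the expected number of close offers is therefore at most $6N/Q\le1/2$. So for some fixed $R\in[2,3]$, with probability at least $1/2$ no offer through date $T$ is close.

Condition on such a sequence of offers, which is independent of the state and the signals. Offers with $|r_t|\ge R$ produce uninformative actions. Every other offer has
\[
e^{|x_t|}=\frac{R+|r_t|}{R-|r_t|}\le Q.
\]
Let $\nu=\log(p/(1-p))$. The public log-odds start at zero. They move only when $|\ell_t-x_t|\le\nu$, and then by $\nu$. Hence $|\ell_t|\le\log Q+2\nu$ throughout, and each agent's posterior log-odds are at most $\log Q+3\nu$ in absolute value. Whatever she chooses, she errs with probability at least $1/(1+Qe^{3\nu})$. Since $Q\le24\sqrt T$,
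\[
\E M_T\ge\frac T{2(1+Qe^{3\nu})}\ge\frac{\sqrt T}{50\,e^{3\nu}}.
\]
This proves the theorem with $c=e^{-3\nu}/50$. $\hfill\square$

\end{document}
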